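# Exact Bayesian Updating in Smoothed Networks by Subcubic Matrix Multiplication without Subtraction

Claude

*Autonomous unpublished manuscript*

**Summary**

Propagation in junction trees uses only addition, multiplication and division of non-negative numbers. These operations are shown to suffice for multiplying two non-negative $n\times n$ matrices exactly in $O(n^{41/14}\log^3(2n/\delta))$ unit-cost steps, provided that one factor is smoothed by adding $\delta>0$ times each column total to the entries of that column. When all tables are smoothed with a polynomially small $\delta$, exact updating in loops and in complete pairwise networks therefore costs only a fractional power of the largest clique size. Both ingredients are needed. For small $\delta$ the saving is impossible without division, and the unsmoothed product takes $n^3$ steps if zero entries must be accepted.

**Key words:** Causal probabilistic network, clique size, junction tree, Markov chain, matrix multiplication, probability propagation, subtraction-free complexity.

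## 1 Introduction

The scheme of Lauritzen and Spiegelhalter (1988), in the form given by Jensen, Lauritzen and Olesen (1990), finds posterior probabilities by adding, multiplying and dividing entries of belief tables. Its cost is governed by the sizes of the cliques, and much effort has gone into making these small. A more basic question is whether the cliques have to be paid for in full. Could the same three operations, differently arranged, produce the same marginals at a much lower cost?

With addition and multiplication alone the answer is negative (Schnorr 1976; Jerrum and Snir 1982; Komarath *et al.* 2020). With subtraction it is often positive, since marginalization can then be done by fast matrix multiplication (Strassen 1969; Williams 2005; Dorn 2006).

The operations of belief propagation lie between these cases. They form the *subtraction-free* model of Fomin *et al.* (2016), who showed that division gives an exponential saving for sums over directed spanning trees. Fast matrix multiplication, however, rests on cancellation, and seems to have no place in this model. Hrubeš (2020) showed that cancellation can be imitated when the wanted polynomial is a sufficiently small perturbation of an easy one. For inference the wanted polynomial must be the dominant part.

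We show that for every $0<\delta\le1$ the matrix

$$AB+\delta\,(A\mathbf 1)(\mathbf 1^{\top}B)\tag{1}$$

can be computed without subtraction in $O(n^{41/14}\log^3(2n/\delta))$ steps. Here $A$ and $B$ are arbitrary non-negative $n\times n$ matrices, $\mathbf 1$ is a column of ones, and $41/14<2.93$. The bound remains subcubic for $\delta$ as small as $2^{-n^{1/43}}$. We know of no earlier subtraction-free bound below order $n^3$, even for $\delta=n^{-3}$.

As a consequence, junction tree propagation is not optimal within its own set of operations. With smoothed tables and $q$ states per node, the cost for a loop falls from $q^3$ to $q^{41/14}$. For a complete pairwise network on $N=3k$ nodes it falls from $q^N$ to $q^{41N/42}$. Both figures omit factors polynomial in the number of nodes and in $\log(2q/\delta)$. For smoothed inputs we also improve the cubic subtraction-free methods for stationary distributions (Grassmann *et al.* 1985) and for spanning trees (Fomin *et al.* 2016).

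Exactness is the difficult part. One can run a fast algorithm on positive and negative parts and shrink the negative part at the end, but a small remainder is left. We remove it by making the program carry a proof that the product is almost non-negative. For entries close to 0 or 1, the proof selects a supposedly negative entry and recomputes it directly. Rounding to such entries must sometimes fail, since all computed values are continuous in the inputs. We arrange that it fails in few blocks, and treat those blocks in pools.

Binary arithmetic has been used in proofs of inequalities by Alekseev *et al.* (2020). Shifting a grid so that few shifts are bad is a standard device (Hochbaum and Maass 1985), and the pools are the design of Kautz and Singleton (1964).

Section 2 gives the definitions. Sections 3 to 5 construct the matrix product. Section 6 treats junction trees and gives the lower bounds, and Section 7 extends the method to Markov chains.

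## 2 Definitions and Notation

### 2.1 Programs

A *program* is a fixed sequence of instructions, each forming the sum, product or quotient of two inputs, non-negative rational constants or earlier values. Its *cost* is the number of instructions, and the arithmetic is exact. We use the convention of Jensen *et al.* (1990) that $0/0=0$, while $x/0$ is undefined for $x>0$. A program must be defined on all admissible inputs.

Programs may depend on the dimensions and on the rational number $\delta\in(0,1]$. Logarithms are to base 2.

### 2.2 Certified inequalities

Let $x$ and $y$ be real functions of the inputs. We write $x\preceq y$, and call the inequality *certified*, when the program has computed $y-x$. The functions $x$ and $y$ may be negative and need not be computed themselves. We write $|x|\preceq\beta$ for $-\beta\preceq x\preceq\beta$. Inequalities between matrices and numbers are meant entrywise.

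The following rules will be used throughout. Each use of one of the first three has constant cost.

i) Certified inequalities may be added, chained, multiplied by a computed value, and divided by a strictly positive computed value. If $0\preceq x\preceq y$ then $x^2\preceq y^2$, as $y^2-x^2=(y-x)(y+x)$.

ii) If $|x|\preceq\beta$ and $|y|\preceq\gamma$, then $|x\pm y|\preceq\beta+\gamma$ and $|xy|\preceq\beta\gamma$. The latter follows from
$$2(\beta\gamma\pm xy)=(\beta+x)(\gamma\pm y)+(\beta-x)(\gamma\mp y).$$

iii) If $x,y$ are computed and $x+y>0$, then $xy\preceq x^2+y^2$ and $3xy\preceq2(x^2+y^2)$. Indeed,
$$x^2-xy+y^2=\frac{x^3+y^3}{x+y},\qquad 2x^2-3xy+2y^2=\frac{3(x^4+y^4)+(x^6+y^6)/(x^2+y^2)}{2x^2+3xy+2y^2}.$$

iv) If $x_1,\dots,x_r$ are computed, the $r$ sums omitting one term are obtained at cost $O(r)$ from partial sums taken from both ends. This certifies $x_i\preceq\sum x_j$ and $\sum x_j^2\preceq(\sum x_j)^2$. If $Q\ge2$ is a power of two, repetition gives $\sum x_j^Q\preceq(\sum x_j)^Q$ at cost $O(r\log Q)$.

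### 2.3 The calculation problem

A *soft bit* is a function $z$ with $0\preceq z\preceq1$. Thus both $z$ and $\bar z=1-z$ have been computed. Its *defect* is $D(z)=z\bar z$.

Given two matrices $A$ and $B$ of soft bits, we want to certify $AB\succeq-\delta$ cheaply. By definition, this means computing every entry of $AB$, increased by exactly $\delta$.

## 3 Products of Soft Bits

### 3.1 Gates

A Boolean function $g$ of at most three arguments acts on soft bits through its multilinear extension. For a Boolean vector $e$, let $\pi(e)$ be the product of the $z_i$ with $e_i=1$ and the $\bar z_i$ with $e_i=0$. The *gate* $g$ computes

$$z=\sum_{g(e)=1}\pi(e),\qquad \bar z=\sum_{g(e)=0}\pi(e).$$

Note the following points:

a) We have $D(z)\preceq\sum_iD(z_i)$. For $D(z)$ is the sum of $\pi(e)\pi(e')$ over the unordered pairs with $g(e)\ne g(e')$, and $D(z_i)$ is the corresponding sum over the pairs with $e_i\ne e_i'$. The difference is a combination of these products with non-negative coefficients.

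b) Binary arithmetic is exact on soft bits, however large their defects. An AND gate computes the product of its arguments. The identity $z_1+z_2+z_3=\text{parity}+2\cdot\text{majority}$ holds everywhere, since both sides are multilinear and agree on Boolean vectors. Hence the school methods, with all carries kept, add and multiply numbers of the form $\sum_t2^tz_t$ exactly.

c) If $o=1-\prod_{l\le r}\bar z_l$ is the disjunction of $r$ soft bits, then $z_l\preceq o\preceq\sum z_j$ for all $l$, at total cost $O(r)$. This follows from the identities $o_l=o_{l-1}+z_l\bar o_{l-1}=z_l+o_{l-1}\bar z_l$ for the partial disjunctions.

### 3.2 A coarse bound

By Coppersmith and Winograd (1990), the exponent of matrix multiplication over the rationals is less than $2.38$. Fix a bilinear algorithm of exponent below $2.4$, clear its denominators, and apply it recursively.

For each $m\ge2$ this gives a *fast scheme*, which computes $cAB$ for $m\times m$ matrices, where $c$ is a positive integer. It uses $O(m^{2.4})$ additions, subtractions and multiplications and has depth $O(\log m)$. Each multiplication combines a linear form in $A$ with a linear form in $B$.

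Applying rule ii) to each of its steps gives

**Lemma 1** *There is a constant $K_0=m^{O(1)}$ such that from $|A|\preceq\beta$ and $|B|\preceq\gamma$ one can certify $|AB|\preceq K_0\beta\gamma$ at cost $O(m^{2.4})$.*

### 3.3 Selecting a negative entry

**Proposition 1** *Let $u$ and $v$ be $m\times m$ matrices of soft bits, all with defects $\preceq\eta$. Then $uv\succeq-K_1\eta$ can be certified at cost $O(m^{5/2})$, where $K_1$ is a constant with $\log K_1=m^{O(1)}$.*

**Proof** Put $C=uv$. Represent each value of the fast scheme as a formal difference of two polynomials with non-negative coefficients, and compute the two separately in binary. This takes $O(m^{2.4}\log^2m)$ gates. By note b) it yields
$$cC_{ij}=N_{ij}^+-N_{ij}^-,$$
where both numbers have $b=O(\log m)$ soft digits.

Now add $N_{ij}^+$, the digitwise complement of $N_{ij}^-$, and a carry of one. The result is $2^b+cC_{ij}$. Let $R_{ij}$ be the number formed by its lower $b$ digits, and $s_{ij}$ the complement of its top digit. Then

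$$cC_{ij}=R_{ij}-2^bs_{ij},\qquad0\preceq R_{ij}\preceq2^b-1.\tag{2}$$

It remains to bound the sign bits $s_{ij}$.

We select the first row containing a sign bit, and the first such column in that row. Put

$$r_i=1-\prod_j\bar s_{ij},\quad x_i=r_i\prod_{i'<i}\bar r_{i'},\quad t_j=\sum_ix_is_{ij},\quad y_j=t_j\prod_{j'<j}\bar t_{j'}.$$

These take $O(m^2)$ further gates. In particular $t_j$ is obtained from $0$ by the gates $t\mapsto r_is_{ij}+\bar r_it$ for $i=m,\dots,1$. By note a), the output of every gate has defect $\preceq\eta'=3^h\eta$, where $h=m^{O(1)}$ is the depth of the circuit.

The sum $X=\sum x_i$ is the disjunction of all the $s_{ij}$, and $Y=\sum y_j$ is the disjunction of the $t_j$. The selected entry can be computed directly at cost $O(m^2)$, so (2) gives

$$0\preceq c\sum_k\Big(\sum_ix_iu_{ik}\Big)\Big(\sum_jy_jv_{kj}\Big)=\sum_{i,j}x_iy_j(R_{ij}-2^bs_{ij})\preceq(2^b-1)Y-2^b\sum_jy_jt_j.$$

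The last expression equals $-Y+2^b\sum y_j\bar t_j$, and $y_j\bar t_j\preceq D(t_j)$. Hence $Y\preceq2^bm\eta'$. By note c),

$$s_{ij}\preceq X=\sum_ix_ir_i+\sum_ix_i\bar r_i\preceq\sum_jt_j+\sum_iD(r_i)\preceq mY+m\eta'.$$

Insertion in (2) completes the proof. □

## 4 Rounding

### 4.1 Thresholds

**Lemma 2** *Let $|x|\preceq1$ and let $0<\beta<1$ be a constant. At cost $O(\log(2/\beta))$ one can compute a soft bit $z$ with $x\bar z\preceq\beta$ and $-xz\preceq\beta$.*

**Proof** Start from $f=(1+x)/2$ and $g=(1-x)/2$, and iterate

$$(f,g)\mapsto\Big(\frac{f^2}{f+g},\ \frac{g^2}{f+g}\Big).$$

The difference $f-g=x$ is preserved, and $f+g$ stays positive. The quantity $h=fg/(f+g)$ is initially $\preceq1$. Each step multiplies it by $fg/(f^2+g^2)$, which is $\preceq2/3$ by rule iii).

Stop when $h\preceq\beta$, and put $z=f/(f+g)$. Then $h-x\bar z=g^2/(f+g)$ and $h+xz=f^2/(f+g)$. □

### 4.2 Digits

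The next result supplies $M$ approximate binary expansions of one number, together with a certificate that few of them have digits with noticeable defects.

**Proposition 2** *Let $L,M$ be positive integers and let $Q=2^\ell\ge2$. From a soft bit $a$ one can compute soft bits $u_{\sigma t}$ and strictly positive values $\rho_\sigma$, for $1\le\sigma\le M$ and $1\le t\le L$, such that*

$$\Big|a-\sum_t2^{-t}u_{\sigma t}\Big|\preceq2^{1-L},\qquad D(u_{\sigma t})\preceq\rho_\sigma^Q,\qquad\sum_\sigma\rho_\sigma\preceq19L.$$

*The cost is $O(ML(L+\log MQ))$.*

**Proof** Put $\alpha=2^{-L}/18$ and $\beta=\alpha/(4M^23^\ell)$. Starting from $x_1=a-\bar a$, we follow an approximation to the map $x\mapsto2|x|-1$. The orbit is the same for all $\sigma$. Suppose that $|x_t|\preceq1$, and omit the index $t$ for the moment.

*Shifted thresholds.* For $\sigma=0,\dots,M$ let $x^{(\sigma)}=(1-\alpha)x+\alpha\sigma/M$. Then $|x^{(\sigma)}|\preceq1$ and $|x^{(\sigma)}-x|\preceq2\alpha$. Let $z_\sigma$ be the soft bit which Lemma 2 gives for $x^{(\sigma)}$. We have

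$$\frac\alpha Mz_{\sigma-1}\bar z_\sigma=(x^{(\sigma)}\bar z_\sigma)z_{\sigma-1}+(-x^{(\sigma-1)}z_{\sigma-1})\bar z_\sigma\preceq2\beta,$$

so $z_{\sigma-1}\bar z_\sigma\preceq1/(2M)$. Moreover,

$$D(z_\sigma)=z_\sigma\bar z_\sigma(z_{\sigma-1}+\bar z_{\sigma-1})\preceq z_{\sigma-1}\bar z_\sigma+z_\sigma\bar z_{\sigma-1}=z_\sigma-z_{\sigma-1}+2z_{\sigma-1}\bar z_\sigma.$$

Summation gives

$$\sum_{\sigma=1}^MD(z_\sigma)\preceq2.\tag{3}$$

*Sharpening.* Let $w_\sigma$ result from $z_\sigma$ by $\ell$ applications of $z\mapsto z^2/(z^2+\bar z^2)$. Rule iii) gives $1=(z+\bar z)^2\preceq3(z^2+\bar z^2)$. Each step therefore multiplies $z$ and $\bar z$ by computed factors $\preceq3$, and the new defect is $\preceq9D(z)^2$. Since $3^\ell\beta\le\alpha$, we get

$$D(w_\sigma)\preceq(9D(z_\sigma))^Q,\qquad x\bar w_\sigma\preceq3\alpha,\qquad-xw_\sigma\preceq3\alpha.\tag{4}$$

*Folding.* Put $s_\sigma=w_\sigma-\bar w_\sigma$. By (4) and rule ii), $-6\alpha\preceq s_0x\preceq1$. Define $x_{t+1}$ by

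$$\frac{1+x_{t+1}}2=\frac{s_0x+6\alpha}{1+6\alpha},\qquad\frac{1-x_{t+1}}2=\frac{1-s_0x}{1+6\alpha}.$$

Then $|x_{t+1}|\preceq1$, and $(1+x_{t+1})/2-s_0x=3\alpha(1-x_{t+1})$ is certified to lie between $0$ and $6\alpha$. Further,
$$x-s_\sigma s_0x=2x(w_\sigma\bar w_0+\bar w_\sigma w_0),$$
so (4) gives $|x-s_\sigma s_0x|\preceq12\alpha$. Restoring the index $t$, we have

$$\big|x_t-s_{\sigma t}(1+x_{t+1})/2\big|\preceq18\alpha.\tag{5}$$

*The digits.* Let $P_{\sigma t}=s_{\sigma1}\cdots s_{\sigma t}$, with $P_{\sigma0}=1$. Multiply (5) by $2^{1-t}P_{\sigma,t-1}$, using rule ii), and sum over $t$. The sum telescopes to

$$\Big|x_1-\sum_{t=1}^L2^{-t}P_{\sigma t}\Big|\preceq36\alpha+2^{-L}.$$

Put $u_{\sigma t}=(1+P_{\sigma t})/2$. As $a=(1+x_1)/2$, the error of the expansion is bounded by $18\alpha+2^{-L}=2^{1-L}$.

The value $u_{\sigma t}$ is the output of the equality gate on $u_{\sigma,t-1}$ and $w_{\sigma t}$. It is thus a soft bit with defect $\preceq\sum_{t'}D(w_{\sigma t'})$. Finally let
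$$\rho_\sigma=L/M+9\sum_tD(z_{\sigma t}).$$
The second assertion follows from (4) and rule iv), and the third from (3). Each pair $(\sigma,t)$ costs $O(\log(2/\beta))$. □

## 5 Matrix Multiplication

### 5.1 Pooling

Blocks for which rounding fails are given large weights. The following lemma treats $p^3$ weighted blocks with only $p^2$ ordinary matrix products.

**Lemma 3** *Let $p$ be a prime, $Q\ge2$ a power of two, and $G$ a set of $p^3$ indices. Let $A$ and $B_J$, $J\in G$, be computed $m\times m$ matrices with $C_J=AB_J\preceq K_0$. Let $\psi_J$ be strictly positive computed values with sum $\Psi$. Then*

$$\psi_J^QC_J\succeq-K_0(32\Psi/p)^Q$$

*can be certified for all $J$, at a cost per index of $O(m^3/p+pm^2+p^3\log Q)$.*

**Proof** Identify $G$ with the polynomials of degree at most two over the field with $p$ elements. For each pair $(\theta,\xi)$ of field elements, the $J$ with $J(\theta)=\xi$ form a *pool*. For each pool compute
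$$A\sum\psi_J^QB_J=\sum\psi_J^QC_J$$
by the ordinary method.

Fix $J$. Let $x_\theta$ be the total weight of the other members $J'$ of its pool at $\theta$. Adding the sum of their matrices $\psi_{J'}^Q(K_0-C_{J'})$ to the product of the pool, and using rule iv), we obtain

$$\psi_J^QC_J\succeq-K_0x_\theta^Q.\tag{6}$$

By rule iv) the matrix sums cost $O(m^2)$ for each pair $(J,\theta)$.

We now average (6) over $\theta$, favouring small $x_\theta$. Two indices share at most two pools, so $\sum_\theta x_\theta\preceq2\Psi$. Put
$$\mu=2\Psi/p,\qquad y_\theta=x_\theta/\mu,\qquad t_\theta=1/(1+y_\theta),$$
and write $\langle\cdot\rangle$ for the mean over $\theta$. Then $\langle y\rangle\preceq1$. Rule iii) computes

$$t-\frac12+\frac y4=\frac{y^2-y+2}{4(1+y)},$$

and hence $\langle t\rangle\succeq1/4$.

Rule iii) also gives $t^2\succeq2\kappa t-4\kappa^2$ for every constant $\kappa>0$. Thus $\langle t\rangle\succeq4\kappa$ yields $\langle t^2\rangle\succeq4\kappa^2$. Repeating this from $\kappa=1/16$ we get $\langle t^Q\rangle\succeq16^{-Q}$.

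Multiply (6) by $t_\theta^Q$, use $t_\theta x_\theta\preceq\mu$, and take the mean. This gives $\langle t^Q\rangle\psi_J^QC_J\succeq-K_0\mu^Q$. Division by $\langle t^Q\rangle$ finishes the proof. □

### 5.2 The main result

**Theorem 1** *Let $A$ and $B$ be $n\times n$ matrices of soft bits. Then $AB\succeq-\delta$ can be certified at cost $O(n^{41/14}\log^3(2n/\delta))$. All divisors in the program are strictly positive.*

**Proof** *Parameters.* Put $\varepsilon=\delta/(3n)$. Choose an integer $L=\Theta(\log(2n/\delta))$ such that $4K_02^{-L}\le\varepsilon$ for all $m\le n$. For a block size $m$, take a prime $p$ with

$$64(38Lm^2)^{1/4}\le p\le128(38Lm^2)^{1/4},$$

and let $M=p^{12}$. Then $Mm\le c_1L^3m^7$ for an absolute constant $c_1$. Let $m$ be the largest integer with $c_1L^3m^7\le n$. If $m<2$, then $n=O(L^3)$ and the ordinary method is fast enough. Otherwise let $Q$ be the least power of two with $\max(K_0,K_1)2^{-Q}\le\varepsilon$. We have $\log MQ=O(L)$.

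Pad the matrices with zeros, at most doubling each dimension, and divide the problem into products of an $Mm\times m$ matrix with an $m\times Mm$ matrix. Each entry of $AB$ is a sum of entries from at most $n$ such products. It therefore suffices to consider $m\times m$ blocks $A_1,\dots,A_M$ and $B_1,\dots,B_M$, and to certify
$$C_{IJ}=A_IB_J\succeq-3\varepsilon\quad\text{for all }I,J.$$
Lemma 1 gives $C_{IJ}\preceq K_0$.

*Rounding.* Apply Proposition 2 to every entry. For the pair $(I,J)$, use expansion number $J$ of the entries of $A_I$ and expansion number $I$ of the entries of $B_J$. Call the rounded blocks $\hat A$ and $\hat B$.

Let $\psi_{IJ}$ be twice the sum of the values $\rho_J$ over the entries of $A_I$. Likewise let $\psi'_{IJ}$ be twice the sum of the values $\rho_I$ over the entries of $B_J$. Then

$$\sum_J\psi_{IJ}\preceq38Lm^2,\qquad\sum_I\psi'_{IJ}\preceq38Lm^2.\tag{7}$$

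Put $w_1=\psi_{IJ}^Q$ and $w_1'=(\psi'_{IJ})^Q$. All digits used for $(I,J)$ have defects $\preceq2^{-Q}(w_1+w_1')$. Proposition 1, applied to the $L^2$ pairs of digit matrices, gives $\hat A\hat B\succeq-\varepsilon(w_1+w_1')$. By Lemma 1,

$$|C_{IJ}-\hat A\hat B|=|(A_I-\hat A)B_J+\hat A(B_J-\hat B)|\preceq4K_02^{-L}\le\varepsilon.$$

Consequently

$$C_{IJ}\succeq-\varepsilon(1+w_1+w_1').\tag{8}$$

*Pooling.* Fix $I$, and identify the range of $J$ with $G^4$, where $|G|=p^3$. Let $\psi_J^{(1)}=\psi_{IJ}$. For $l=1,\dots,4$, let $\psi^{(l+1)}$ be $64/p$ times the sum of $\psi^{(l)}$ over the $l$th coordinate, again regarded as a function on $G^4$. By (7) and the choice of $p$, $\psi^{(5)}\preceq1$.

Put $w_l=(\psi_J^{(l)})^Q$. Apply Lemma 3 with the weights $\psi^{(l)}$ to each set of indices that differ only in coordinate $l$. Since $K_02^{-Q}\le\varepsilon$, this gives

$$w_lC_{IJ}\succeq-\varepsilon w_{l+1},\qquad l=1,\dots,4,\tag{9}$$

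where $w_5\preceq1$. Interchanging the roles of $A$ and $B$ gives the same inequalities for a sequence $w'_1,\dots,w'_5$.

Let $W=1+\sum_{l\le4}(w_l+w'_l)$. Adding (8) and the eight inequalities of type (9), we find

$$WC_{IJ}\succeq-\varepsilon(W+w_5+w'_5)\succeq-3\varepsilon W.$$

Division by $W$ gives the required certificate.

*Cost.* For each pair $(I,J)$, rounding costs $O(m^2L^2)$ and the digit products cost $O(m^{5/2}L^2)$. Pooling costs $O(m^3/p+pm^2+p^3L)$, which is also $O(m^{5/2}L^2)$. There are $O(n^3/m^3)$ pairs in all, and $m=\Theta((n/L^3)^{1/7})$. The total is

$$O(n^3L^2m^{-1/2})=O(n^{41/14}L^{31/14}).\qquad\square$$

**Theorem 2** *There is a program of cost $O(n^{41/14}\log^3(2n/\delta))$ which computes the matrix (1) for all non-negative $n\times n$ matrices $A$ and $B$.*

**Proof** Let $r_i$ be the row sums of $A$ and $c_j$ the column sums of $B$. Put $a_{ik}=A_{ik}/r_i$ and $a^*_{ik}=\sum_{k'\ne k}A_{ik'}/r_i$. Define $b_{kj}$ and $b^*_{kj}$ from the columns of $B$ in the same way. These cost $O(n^2)$.

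With $\gamma=\delta/(7n)$, the quotients
$$a'=\frac{a+\gamma}{a+a^*+2\gamma},\qquad b'=\frac{b+\gamma}{b+b^*+2\gamma}$$
are soft bits, also in rows and columns that vanish. Theorem 1 computes $E_{ij}=\sum_ka'_{ik}b'_{kj}+\gamma$. If $r_ic_j>0$ then $a+a^*=b+b^*=1$, and

$$\sum_ka_{ik}b_{kj}+\delta=(1+2\gamma)^2E_{ij}+\gamma\sum_k(a^*_{ik}+b^*_{kj})+\big[\delta-2n\gamma-n\gamma^2-(1+2\gamma)^2\gamma\big].$$

The bracket is a non-negative constant. Multiplying the right-hand side by $r_ic_j$ gives the entry of (1), and this remains true when $r_ic_j=0$. □

Note: The matrix (1) is the product of an arbitrary $A$ with the smoothed matrix $B+\delta\mathbf 1\mathbf 1^\top B$.

For repeated products the following form is convenient.

**Corollary 1** *Let $X$ be $a\times b$ and $Y$ be $b\times c$, with $\lambda\preceq X\preceq\Gamma$ and $\lambda'\preceq Y\preceq\Gamma'$ for positive constants $\lambda,\Gamma,\lambda',\Gamma'$. Put $n=\min(a,b,c)$. Then $XY$ can be computed, and $XY\succeq\lambda\lambda'/2$ certified, at cost*

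$$O\Big(abc\;n^{-1/14}\log^3\frac{2n\Gamma\Gamma'}{\lambda\lambda'}\Big).$$

**Proof** The entries of $x=(X-\lambda)/\Gamma$ and $y=(Y-\lambda')/\Gamma'$ are soft bits, and

$$(XY)_{ij}=b\lambda\lambda'+\lambda'\Gamma\sum_kx_{ik}+\lambda\Gamma'\sum_ky_{kj}+\Gamma\Gamma'(xy)_{ij}.$$

Divide $xy$ into $O(abc/n^3)$ products of order $n$. Theorem 1 with $\delta=\lambda\lambda'/(2\Gamma\Gamma')$ gives $xy\succeq-b\delta$, and hence $XY\succeq b\lambda\lambda'/2$. Adding the constant back yields $XY$. □

## 6 Junction Trees

### 6.1 Propagation

Let $U$ be a finite universe of nodes, and let $\mathrm{Sp}(V)$ be the finite joint state space of $V\subseteq U$. Let $\mathcal F$ be a collection of at least three sets covering $U$. Each $F\in\mathcal F$ carries a non-negative table $\phi_F$ which is not identically zero. The tables may be conditional probabilities or evidence. The *smoothed* tables and the joint belief are

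$$\phi_F^\delta=\phi_F+\delta\sum_F\phi_F,\qquad\phi_U^\delta=\prod_{F\in\mathcal F}\phi_F^\delta,$$

where $\sum_F$ denotes summation over $\mathrm{Sp}(F)$.

Note: Up to a constant factor, smoothing mixes a conditional probability table with the uniform distribution. For a finding, it gives the excluded states a small positive likelihood.

A *ternary tree* has the members of $\mathcal F$ as its leaves, and all its inner vertices have degree three. The separator of an edge consists of the nodes occurring in leaves on both sides of it. The universe $V$ of an inner vertex is the union of its three separators. This is a junction tree.

Each node of such a $V$ lies in at least two of the separators. Hence $|\mathrm{Sp}(V)|=abce$, where $e$ counts the configurations of the nodes lying in all three, and $a,b,c$ count those of the nodes lying in exactly one given pair. Put $n_V=\min(a,b,c)$.

**Theorem 3** *Let $\Lambda=\sum_{F\in\mathcal F}\log(2|\mathrm{Sp}(F)|/\delta)$. For every ternary tree, the marginals of the smoothed belief $\phi_U^\delta$ on all $F\in\mathcal F$ can be computed exactly at cost*

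$$O\Big(\sum_{F\in\mathcal F}|\mathrm{Sp}(F)|+\Lambda^3\sum_{V\text{ inner}}|\mathrm{Sp}(V)|\,n_V^{-1/14}\Big).$$

**Proof** Divide each $\phi_F$ by its total, and restore these factors at the end. We send a message $\mu$ in each direction along each edge, as in Shafer and Shenoy (1990). A leaf sends the marginal of its smoothed table. An inner vertex multiplies the messages from its two other neighbours and marginalizes to the separator.

For a message originating from $k$ tables we maintain

$$\mu\succeq\lambda_k=2(\delta/2)^k,\qquad\sum\mu\preceq\Gamma=\prod(1+\delta|\mathrm{Sp}(F)|),$$

where the product is over those tables. This holds at the leaves. By rule iv) it implies $\mu\preceq\Gamma$.

An inner vertex forms its message by $e$ matrix products with dimensions $a,b,c$ in some order. Corollary 1 computes them, and its logarithm is $O(\Lambda)$. It also certifies the new lower bound, since $\lambda_k\lambda_{k'}/2=\lambda_{k+k'}$.

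Let $\xi$ and $\zeta$ be the marginals of the two incoming messages on their common nodes. The total of the new message is $\sum\xi\zeta\preceq(\sum\xi)(\sum\zeta)$. This certifies the new upper bound at a cost linear in the sizes of the separators, which are at most $|\mathrm{Sp}(V)|/n_V$.

Finally, the marginal on $F$ is $\phi_F^\delta$ times the message arriving at $F$. □

Posterior probabilities follow by normalization. Two cases, both with $q$ states per node, show the effect.

a) *A loop.* Let $\mathcal F$ be the edges of a cycle of fixed length. A triangulation of the cycle gives a ternary tree with $|\mathrm{Sp}(V)|=q^3$ and $n_V=q$. The cost is $O(q^{41/14}\log^3(2q/\delta))$, whereas every junction tree has a clique of size at least $q^3$.

b) *A complete pairwise network.* Let $\mathcal F$ consist of all pairs of $N=3k$ nodes. Divide the nodes into three groups of size $k$. Attach three branches to a central vertex, where branch $i$ holds the tables within group $i$ and those between groups $i$ and $i+1$ modulo 3. The central vertex has $n_V=q^k$, and all other universes have at most $2k$ nodes. The cost is $q^{41N/42}(N\log(2q/\delta))^{O(1)}$, whereas every junction tree has a clique of size $q^N$.

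### 6.2 The need for division

The known lower bounds for unsmoothed tables rely on the absence of certain monomials, and smoothing introduces these monomials. We therefore adapt the parse tree argument of Jerrum and Snir (1982) and Komarath *et al.* (2020).

Fix $U$ and $\mathcal F$, and give each node $q$ states. Let $w$ be the minimum, over ternary trees, of the largest number of nodes in an inner universe. Then $w=3$ in case a) and $w=N$ in case b).

**Proposition 3** *For fixed $U$ and $\mathcal F$ and $\delta\le q^{-2|U|}$, every program without division which computes $Z=\sum_U\phi_U^\delta$ has cost $\Omega(q^w)$. For $\delta\le n^{-3}$, every program without division which computes (1) has cost $\Omega(n^3)$.*

**Proof** Each monomial of $Z$ contains one entry $\phi_F(y_F)$ from each table. Its coefficient is
$$\sum_{x\in\mathrm{Sp}(U)}\prod_F\big(1[x_F=y_F]+\delta\big).$$
Call the monomial *consistent* if the $y_F$ are projections of a single $x$. For a constant $K$ independent of $q$, the consistent monomials have coefficients in $[1,K]$, and all others have coefficients at most $\tau=Kq^{-|U|}$.

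Consider a program of cost $T$. For each subset of $\mathcal F$, compute separately the part of each value which is linear in each table of the subset and free of the other tables. This multiplies $T$ by a constant.

Expand the output into terms. In each term, the multiplications with two non-constant factors form a binary tree with leaves $\mathcal F$. Suppressing its root gives a ternary tree. The term therefore passes through a multiplication $gh$ which divides $\mathcal F$ into three parts, namely the tables of $g$, those of $h$ and the rest, such that at least $w$ nodes occur in more than one part.

The terms passing through such a multiplication sum to a product $ghk$, where $k$ involves only the third part. Its coefficients are non-negative and at most those of $Z$.

Take two consistent monomials which differ at a node occurring in two of the parts. Exchanging their entries in one of these two parts makes both inconsistent, and preserves the product of their coefficients in $ghk$. So one of the original coefficients is at most $\tau$.

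Hence the consistent monomials with coefficients above $\tau$ agree on at least $w$ nodes. The total coefficient of all consistent monomials in $ghk$ is thus at most $Kq^{|U|-w}+K$. In $Z$ this total is at least $q^{|U|}$, and there are $O(T)$ multiplications. It follows that $T=\Omega(q^w)$.

For the second assertion, multiply (1) entrywise by a third matrix and sum, at cost $O(n^2)$. This gives a polynomial on a loop of length three. Its consistent coefficients equal $1+\delta$ and the others are at most $\delta$, so the same argument applies. □

Thus for a fixed network of type a) or b), with $\delta=q^{-2|U|}$, the best junction tree is optimal without division, and division lowers the exponent of $q$.

### 6.3 The need for smoothing

**Proposition 4** *A program which is defined and computes $AB$ for all non-negative $n\times n$ matrices, zero entries included, has cost at least $n^3$.*

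**Proof** Record only whether each value is positive. Addition becomes OR and multiplication becomes AND. A defined quotient is positive exactly when its numerator is. We obtain a monotone circuit for the Boolean matrix product, and every such circuit has at least $n^3$ AND gates (Paterson 1975; Mehlhorn and Galil 1976). □

Theorem 2, whose program accepts zero entries, therefore has no counterpart for $\delta=0$.

## 7 Extension to Markov Chains

A Markov chain which restarts uniformly with a small probability is smoothed by definition. State elimination (Grassmann *et al.* 1985) finds its stationary distribution without subtraction in $O(n^3)$ steps. Corollary 1 permits the elimination to be done in blocks.

**Theorem 4** *Given an $n\times n$ stochastic matrix $P_0$, the stationary distribution of $P=(1-\delta)P_0+(\delta/n)\mathbf 1\mathbf 1^\top$ can be computed exactly at cost $O(n^{41/14}\log^3(2n/\delta))$.*

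**Proof** Put $\lambda=\delta/n$. Every matrix to be multiplied below is a submatrix of one with row sums $1$ and entries $\succeq\lambda$. By rule iv) its entries are $\preceq1$, so Corollary 1 applies.

We first compute, for a proper subset $S$ of $k$ states, the matrix $H$ of distributions of the first state visited outside $S$. If $k=1$, delete the diagonal entry from the row and divide the rest by its sum, the *pivot*. The pivot is $\preceq1$, so $H\succeq\lambda$.

Otherwise divide $S$ into halves $a$ and $b$, and let $o$ denote the states outside $S$. Compute the exit matrix $H^a$ of $a$. Elimination of $a$ changes the rows of $b$ to
$$P_{b,\,b\cup o}+P_{ba}H^a.$$
From these compute the exit matrix $H^b$. The rows of $H$ are those of $H^b$ and of $H^a_{ao}+H^a_{ab}H^b$. In both sums the first term preserves the lower bound $\lambda$.

The cost satisfies $T(k)\le T(\lfloor k/2\rfloor)+T(\lceil k/2\rceil)+O(nk^{27/14}\log^3(2n/\delta))$, which is within the stated bound.

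Now divide all the states into halves $a$ and $b$. Eliminating either half gives the chain observed on the other, again with entries $\succeq\lambda$. Find the stationary distributions $\pi_a$ and $\pi_b$ of these two chains recursively. By balance of flow, the stationary distribution of $P$ is their mixture with weights proportional to $\pi_bP_{ba}\mathbf 1$ and $\pi_aP_{ab}\mathbf 1$. The costs of the levels of this recursion decrease geometrically. □

Note: If $S$ contains all states but one, the product of the pivots is the determinant of the identity matrix minus $P_{SS}$. By the matrix-tree theorem this is the total weight of the spanning trees directed towards the remaining state. A table of edge weights smoothed as in Section 6.1 has entries $\succeq\delta/(1+n\delta)$ after normalization of its rows. Its spanning tree sum is therefore obtained within the same bound.

## 8 Conclusion

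For smoothed tables, the operations of junction tree propagation suffice to exploit fast matrix multiplication exactly. Clique size is then no lower bound on the cost of updating, and it is division that makes the difference.

The results concern the number of exact arithmetic operations. The constants are very large, and no claim is made about practical speed or rounding errors.

Two questions are left open. The first is whether $41/14$ can be lowered to the exponent of ordinary matrix multiplication. The second concerns unsmoothed products when the program need only accept strictly positive entries, a case covered by neither Theorem 2 nor Proposition 4. A subcubic program for it would give subcubic circuits over $\min$, $+$ and $-$ for the min-plus product. Truly subcubic algorithms for that product have only recently been found (Alman and Vassilevska Williams 2026).
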